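# A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING WITH CROSS-ROUND AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Learning (FL), a server that stores old local models can choose which of them to aggregate. Wang et al. (2024) formulate this choice as an optimization problem and show that the resulting global models converge at rate $\mathcal O(1/\sqrt T)$ on smooth non-convex losses. Their proof compares the method with federated averaging and then analyzes federated averaging in full. In this paper, we give a direct proof. The principle is to bound the optimal value of the server's problem from both sides. It exceeds the new loss by a multiple of the squared gradient norm, and it exceeds the old loss by at most a multiple of the squared client drift. Summing over the rounds finishes the proof. The argument needs no variance bound and no upper limit on the learning rate, and it gives $\mathcal O(1/T)$ at the original learning rate. We also extend it to partial participation and show that its drift term is tight up to a constant.

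## 1 INTRODUCTION

Federated Learning alternates between local training on clients and aggregation on a server. The standard method, FedAvg (McMahan et al., 2017), averages the newest local models. `FedCDA` (Wang et al., 2024) instead keeps several recent models of each client. Its exact aggregation rule picks one model per client, together with a global model, so as to minimize an upper bound on the global loss.

In this paper, we study the convergence theorem for that rule, Theorem 3 of Wang et al. (2024). The apparent difficulty is that the selected models may be stale, and that the selection depends on the gradient noise. The original proof therefore introduces a reference FedAvg step, bounds the difference between the two methods, and proves a descent estimate for the reference step. This requires tracking the noise, the heterogeneity of the clients, and the bias of each local step.

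We show that the reference step is unnecessary. Whichever models are selected, the global model minimizes a quadratic that lies above the loss. A large gradient at that point forces a large gap between the quadratic and the loss. On the other hand, the server could have selected the newest local models and *left the global model where it was*. Comparing with this one candidate bounds the sum of the gaps. This is the gap argument of majorization-minimization (Mairal, 2015), and our observation is that it survives both local training and cross-round selection. Our contributions are:

- We prove the convergence theorem from two inequalities and a telescoping sum. The proof is self-contained, uses fewer assumptions, and gives a faster rate.
- We extend the proof to sampled clients, whereas the original proof assumes full participation.
- We show that $\eta=\mathcal O(T^{-1/4})$ is exactly the range of admissible learning rates for which the rate $\mathcal O(1/\sqrt T)$ holds uniformly.

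## 2 RELATED WORKS

Three lines of work bear on our proof.

**Cross-round Aggregation** The only earlier proof of the theorem that we know is in Appendix B.4 of Wang et al. (2024). We compare with it in Section 6.

**Majorization-Minimization** The closest technique is that of Mairal (2013; 2015). Our inequality (4) is a case of Lemma 2.3 in Mairal (2015), and our inequality (7) specializes a step in the proof of his Proposition 2.5. Our treatment of sampled clients follows his analysis of the incremental method MISO (Proposition 3.1), which Karimi et al. (2019, Theorem 1) made non-asymptotic for incremental EM. In these works, each new upper bound touches its loss at the current iterate. Naderi Parizi et al. (2019) allow a choice among non-touching bounds and also measure progress by the gap, but they require the minimum values of the bounds to decrease. Here the bounds touch at random local models and their minimum values may increase, so we carry a drift term. Marfoq et al. (2021) and Dieuleveut et al. (2025) use surrogate minimization to design other federated algorithms.

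**Client Drift** The drift estimate $\eta^2E^2M^2$ is standard for local SGD (Stich, 2019; Yu et al., 2019). Our lower bound pairs a linear client with a quadratic one, an idea that Karimireddy et al. (2020) used for FedAvg. We reprove everything that we use from these works.

## 3 SETUP

There are $N$ clients, and the global loss is

$$F(\mathbf w)=\frac1N\sum_{n=1}^N F_n(\mathbf w),\qquad F_n(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_n}f_n(\mathbf w;\xi),\qquad \mathbf w\in\mathbb R^d. \tag{1}$$

We write $\nabla f_n(\mathbf w)$ for a stochastic gradient on a fresh mini-batch and $\|\cdot\|$ for the Euclidean norm. As in the original proof, $F_*=\inf F$ is finite. The initial model is $\mathbf w_0$, and $\Delta=F(\mathbf w_0)-F_*$. Wang et al. (2024) make three assumptions.

**Assumption 1 (*$L$-smoothness*).** Each $\nabla F_n$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (*Bounded Variance*).** For every $\mathbf w$ and $n$, $\mathbb E\|\nabla f_n(\mathbf w)-\nabla F_n(\mathbf w)\|^2\le\sigma_l^2$ and $\frac1N\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sigma_g^2$.

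**Assumption 3 (*Bounded Gradient*).** For every $\mathbf w$ and $n$, $\mathbb E\|\nabla f_n(\mathbf w)\|^2\le M^2$.

We list Assumption 2 only for comparison. We use Assumption 1 through Taylor's inequality, which follows by integrating the gradient along a segment: for $H\in\{F,F_1,\dots,F_N\}$,

$$\big|H(\mathbf x+\mathbf z)-H(\mathbf x)-\langle\nabla H(\mathbf x),\mathbf z\rangle\big|\le\frac L2\|\mathbf z\|^2. \tag{2}$$

## 4 METHODOLOGY

A local model $\mathbf v$ of client $n$ defines the quadratic

$$q_n(\mathbf w;\mathbf v)=F_n(\mathbf v)+\langle\nabla F_n(\mathbf v),\mathbf w-\mathbf v\rangle+\frac L2\|\mathbf w-\mathbf v\|^2. \tag{3}$$

In this notation, inequality (2) for $F_n$ reads

$$F_n(\mathbf w)\le q_n(\mathbf w;\mathbf v)\le F_n(\mathbf w)+L\|\mathbf w-\mathbf v\|^2. \tag{4}$$

Let $\mathcal W_t^n$ be the cache of client $n$ in round $t$. It holds the client's most recent local models, up to a capacity $K\ge1$. The server solves

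$$V_t=\min_{\mathbf w\in\mathbb R^d,\ \mathbf u^1\in\mathcal W^1_t,\dots,\mathbf u^N\in\mathcal W_t^N}\ \frac1N\sum_{n=1}^N q_n(\mathbf w;\mathbf u^n). \tag{5}$$

This is problem (3) of Wang et al. (2024), which is the subject of their convergence theorem. We denote a minimizer by $(\mathbf w_t,\mathbf u_t^1,\dots,\mathbf u_t^N)$, breaking ties by any measurable rule. Our $\mathbf w_t$ is their $\mathbf w_{t_*}$.

### 4.1 FedCDA Algorithm

**Algorithm 1** `FedCDA` with exact aggregation. In each round $t=1,\dots,T$:

1. The server chooses a set $\mathcal P_t$ of clients.
2. Each client $n\in\mathcal P_t$ starts from $\mathbf w_{t-1}$ and takes $E$ steps $\mathbf x\leftarrow\mathbf x-\eta\nabla f_n(\mathbf x)$, ending at $\mathbf v_t^n$.
3. For $n\in\mathcal P_t$, the model $\mathbf v_t^n$ enters the cache and displaces the oldest entry if the cache is full. The other caches are unchanged.
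4. The server obtains $\mathbf w_t$ from (5).

The displacement $\mathbf v_t^n-\mathbf w_{t-1}$ is $-\eta$ times a sum of $E$ stochastic gradients. Hence Cauchy–Schwarz and Assumption 3 give, for $n\in\mathcal P_t$,

$$\mathbb E\big[\|\mathbf v_t^n-\mathbf w_{t-1}\|^2\ \big|\ \text{earlier rounds},\ \mathcal P_t\big]\le\eta^2E^2M^2. \tag{6}$$

Our convergence proofs use no other property of local training.

## 5 THEORETICAL ANALYSIS

We first state the convergence theorem in the setting of the original proof, where all clients participate. We then allow client sampling, and finally show that the dependence on $\eta$ is tight.

**Theorem 1 (*Convergence on Non-convex Functions*).** *Let Assumptions 1 and 3 hold, and let every client participate in every round. For all $\eta>0$ and all $K,E,T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{4L\Delta}{T}+4L^2\eta^2E^2M^2.$$

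*The right side is $\mathcal O(1/\sqrt T)$ whenever $\eta=\mathcal O(T^{-1/4})$. At the learning rate $\eta=\sqrt{N/(TE)}$ used by Wang et al. (2024), it equals $4L(\Delta+LNEM^2)/T$.*

**Ideas of Proof:** We show that

$$F(\mathbf w_t)+\frac{\|\nabla F(\mathbf w_t)\|^2}{4L}\ \le\ V_t\ \le\ F(\mathbf w_{t-1})+\frac LN\sum_{n=1}^N\|\mathbf v_t^n-\mathbf w_{t-1}\|^2.$$

The left inequality comes from evaluating the selected quadratic one step *uphill* from its minimizer. The right inequality comes from one feasible point of (5). The losses then telescope. The complete proof is in Appendix A.1.

With sampled clients, problem (5) is defined only once every cache is non-empty. We therefore start from given non-empty caches $\mathcal W_0^n$, such as $\{\mathbf w_0\}$ or those left by a warmup stage.

**Theorem 2 (*Partial Participation*).** *Let Assumptions 1 and 3 hold. Suppose that, given the earlier rounds, each client lies in $\mathcal P_t$ with probability $p\in(0,1]$. Put $R^2=\frac1N\sum_n\operatorname{dist}(\mathbf w_0,\mathcal W_0^n)^2$. For all $\eta>0$ and all $K,E,T\ge1$,*

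$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{4L\big(\Delta+(1-p)LR^2\big)}{pT}+4L^2\eta^2E^2M^2.$$

The proof is in Appendix A.2. It modifies the feasible point so that absent clients keep their previous selections. No bound on staleness is needed.

**Theorem 3 (*Tightness of the Drift Term*).** *Let $L,M>0$, $K,E\ge1$ and $0<\eta\le1/(LE)$. There are two convex losses on $\mathbb R$ satisfying Assumptions 1–3 with $\sigma_l=0$ and $\sigma_g=M$, and an initial model with $\Delta\le M^2/(16L)$, such that Algorithm 1 with full participation and initially empty caches has*

$$|F'(w_t)|^2=\tfrac1{16}L^2\eta^2E^2M^2\qquad\text{for all }t.$$

The proof is in Appendix A.3. Thus, within the range $\eta\le1/(LE)$, a uniform $\mathcal O(1/\sqrt T)$ guarantee holds if and only if $\eta=\mathcal O(T^{-1/4})$. This also settles how the original theorem must be read. Its statement mentions only $\eta\le1/(LE)$, while its proof sets $\eta=\sqrt{N/(TE)}$. Some such dependence on $T$ is necessary.

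## 6 EVALUATION

We compare the two analyses in Table 1 and then examine their constants.

Table 1: The two convergence proofs.

| | Wang et al. (2024) | This paper |
|---|---|---|
| Argument | Comparison lemma and FedAvg analysis, their (16)–(32) | Two bounds on $V_t$ |
| Reference model | FedAvg step | None |
| Unbiasedness and variance bounds | Used | Not used |
| Condition $\eta\le1/(LE)$ | Used | Not used |
| Rate at $\eta=\sqrt{N/(TE)}$ | $\mathcal O(1/\sqrt T)$ | $\mathcal O(1/T)$ |
| Participation | Full | Full or sampled |

**Explicit Bounds.** Put $s=L\eta E\in(0,1]$. The finite-time estimate (31) of Wang et al. (2024) averages over $t=0,\dots,T-1$. Its right side is

$$\frac{2L\Delta}{sT}+(s+s^2)M^2+\text{non-negative variance terms}.$$

Inequality (2) gives $F_*\le F(\mathbf w_0-\nabla F(\mathbf w_0)/L)\le F(\mathbf w_0)-\|\nabla F(\mathbf w_0)\|^2/(2L)$, so $\|\nabla F(\mathbf w_0)\|^2\le2L\Delta$. Theorem 1 therefore bounds the same average by $6L\Delta/T+4s^2M^2$. This is at most three times their bound for every $s\le1$, and at most their bound for $s\le1/3$. At their learning rate, $s\le1/3$ holds as soon as $T\ge9L^2NE$.

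**Source of the Faster Rate.** Minimizing (5) in $\mathbf w$ gives $\mathbf w_t=\frac1N\sum_n\big(\mathbf u_t^n-\nabla F_n(\mathbf u_t^n)/L\big)$. The rule thus contains an exact gradient step of size $1/L$, which makes progress however small $\eta$ is. A comparison with FedAvg discards this progress.

## 7 CONCLUSION

The convergence of exact cross-round aggregation follows from bounding the server's optimal value above and below. The proof never needs to know which cached models were selected. It improves the rate, extends to sampled clients, and has a tight drift term.

Like the original theorem, our results concern the exact rule (5). The experiments of Wang et al. (2024) use a cheaper rule that drops the gradient terms and selects greedily. Its quadratics need not lie above the loss, so it requires a separate analysis.

## A PROOFS

### A.1 Proof of Theorem 1

The quadratic $Q=\frac1N\sum_nq_n(\cdot\,;\mathbf u_t^n)$ has Hessian $LI$ and attains its minimum $V_t$ at $\mathbf w_t$. By (4) and (2), for every $\mathbf z$,

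$$V_t+\frac L2\|\mathbf z\|^2=Q(\mathbf w_t+\mathbf z)\ge F(\mathbf w_t+\mathbf z)\ge F(\mathbf w_t)+\langle\nabla F(\mathbf w_t),\mathbf z\rangle-\frac L2\|\mathbf z\|^2.$$

Taking $\mathbf z=\nabla F(\mathbf w_t)/(2L)$ gives

$$\|\nabla F(\mathbf w_t)\|^2\le4L\big(V_t-F(\mathbf w_t)\big). \tag{7}$$

The point $(\mathbf w_{t-1},\mathbf v_t^1,\dots,\mathbf v_t^N)$ is feasible in (5), so (4) gives

$$V_t\le F(\mathbf w_{t-1})+\frac LN\sum_{n=1}^N\|\mathbf v_t^n-\mathbf w_{t-1}\|^2. \tag{8}$$

Substitute (8) into (7) and sum over $t$. Since $F(\mathbf w_T)\ge F_*$,

$$\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^2\le4L\Delta+\frac{4L^2}N\sum_{t=1}^T\sum_{n=1}^N\|\mathbf v_t^n-\mathbf w_{t-1}\|^2.$$

Take expectations, apply (6), and divide by $T$. ∎

### A.2 Proof of Theorem 2

Let $\mathbf u_0^n$ be a point of $\mathcal W_0^n$ nearest to $\mathbf w_0$, and define $V_0=\frac1N\sum_nq_n(\mathbf w_0;\mathbf u_0^n)$. Put $G_t=V_t-F(\mathbf w_t)$ and $\rho=\eta EM$. By (4), $G_t\ge0$ for all $t\ge0$, and $G_0\le LR^2$.

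The cache of a client that is absent in round $t$ still contains $\mathbf u_{t-1}^n$. Hence

$$V_t\le\frac1N\sum_{n\in\mathcal P_t}q_n(\mathbf w_{t-1};\mathbf v_t^n)+\frac1N\sum_{n\notin\mathcal P_t}q_n(\mathbf w_{t-1};\mathbf u_{t-1}^n).$$

Apply (4) and (6) to the first sum, and then average over $\mathcal P_t$:

$$\mathbb E[V_t\mid\text{earlier rounds}]\le p\big(F(\mathbf w_{t-1})+L\rho^2\big)+(1-p)V_{t-1}=V_{t-1}-pG_{t-1}+pL\rho^2. \tag{9}$$

Since $V_t\ge F(\mathbf w_t)\ge F_*$, induction on (9) shows that $V_t$ and $G_t$ are integrable. Taking expectations and summing over $t=1,\dots,T$ gives

$$\mathbb EV_T+p\sum_{t=0}^{T-1}\mathbb EG_t\le F(\mathbf w_0)+G_0+pTL\rho^2.$$

Since $V_T\ge F_*+pG_T$, it follows that

$$p\sum_{t=1}^T\mathbb EG_t\le\Delta+(1-p)LR^2+pTL\rho^2.$$

The proof of (7) did not use full participation, so $\|\nabla F(\mathbf w_t)\|^2\le4LG_t$ for $t\ge1$. Multiplying by $4L/(pT)$ completes the proof. ∎

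### A.3 Proof of Theorem 3

Put $a=M/2$. Both clients use exact gradients, and their losses are

$$F_1(w)=aw,\qquad F_2(w)=\int_0^w\max\{-M,\min\{M,Lx-a\}\}\,dx.$$

These losses are convex and $L$-smooth, and their derivatives are bounded by $M$. Assumptions 1–3 therefore hold with $\sigma_l=0$ and $\sigma_g=M$. On the interval $J=[-a/L,\,3a/L]$ we have $F_2'(w)=Lw-a$ and $F(w)=Lw^2/4$. By convexity, $F_*=F(0)=0$.

Take $w_0=-\eta Ea$. Since $\eta E\le1/L$, we have $w_0\in J$ and $\Delta=Lw_0^2/4\le M^2/(16L)$.

Starting from $w_0$, client 1 ends at $v^1=2w_0$. A step of client 2 sends $x\in J$ to $(1-\eta L)x+\eta L\cdot(a/L)$, which lies in $J$ because $\eta L\le1$. Its final model $v^2$ thus lies in $J$ and satisfies $v^2-F_2'(v^2)/L=a/L$. The minimizer of (5) is

$$w_1=\frac12\sum_{n=1}^2\Big(v^n-\frac{F_n'(v^n)}L\Big)=\frac12\Big(2w_0-\frac aL+\frac aL\Big)=w_0.$$

By induction, every round produces the same two local models, the caches contain only copies of them, and $w_t=w_0$. Finally, $F'(w_0)=Lw_0/2=-L\eta EM/4$. ∎
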